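# Optimal Approximation for Multi-Antennae Data Retrieval with a Budget on Channel Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile client that retrieves data from $m$ broadcast channels with $\delta$ antennae spends both time and energy whenever an antenna changes channel. The known algorithms of ratio $1-\frac1e-\epsilon$ for the $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem account for the time but not for the energy. We determine the approximation threshold when the total switching cost must stay within a given budget. The cost of a switch may depend arbitrarily on the antenna and the time slot, but not on the channels involved.

For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm of ratio $1-\frac1e-\epsilon$ that never exceeds the budget. It works for any number of antennae, any uniform switching time, and any monotone submodular utility. Its runtime for $T$ time slots is $(\delta mT)^{O(1/\epsilon^8)}$. The algorithm is a local search that chooses a segmentation of time together with the schedule, and charges a price for each cut.

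Ratio $1-\frac1e+\epsilon$ is NP-hard to achieve, even with one antenna, unit weights and unit costs. If costs may depend on the pair of channels, no constant ratio is possible unless NP has quasi-polynomial Las Vegas algorithms.

## I. Introduction

In wireless data broadcast, a base station transmits data items over parallel channels according to a program that clients learn from an index. A client must then decide which channel each antenna follows at each moment. Its decision is judged by how much useful data arrives before a deadline, and by how much of the battery is spent.

Channel switching affects both measures. An antenna receives nothing while it is retuned, and retuning consumes energy. Approximation algorithms for largest weight data retrieval have addressed the first effect, and their schedules may switch far more often than necessary. This paper asks how well one can approximate the best schedule that the battery allows.

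### A. Problem Statement

There are $\delta$ antennae, $m$ channels, $T$ time slots and an integer switching time $\tau\ge0$. Write $[k]=\{1,\dots,k\}$ and $N=\delta mT\ge2$.

A **position** is a pair $(a,t)\in[\delta]\times[T]$, and the positions of one antenna form a **row**. A **schedule** $A$ assigns to each position the channel $A(a,t)$ that antenna $a$ is listening or tuning to in slot $t$. A position $(a,t)$ with $t\ge2$ is a **switch** of $A$ if $A(a,t)\neq A(a,t-1)$. A **run** is a maximal stretch of a row on which $A$ is constant.

A **packet** $(a,j,t)$ is the content of channel $j$ in slot $t$, as heard by antenna $a$. Its **window** consists of the positions $(a,t')$ with $\max\{1,t-\tau\}\le t'\le t$. Schedule $A$ receives the packet if it equals $j$ throughout the window. Let $R(A)$ be the set of received packets. For $\tau=1$ this is the usual conflict rule: one antenna cannot download from two different channels in equal or adjacent slots.

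Each position $p=(a,t)$ with $t\ge 2$ has a cost $\kappa(p)\in\mathbb Q_{\ge0}\cup\{\infty\}$. The cost $\kappa(A)$ of a schedule is the total cost of its switches. Given a budget $H$, the schedule is **feasible** if $\kappa(A)\le H$. Unit costs bound the number of switches. General costs describe antennae with different hardware, varying energy prices, and slots in which switching is forbidden.

In **budgeted $\delta$ALWDR**, each channel carries at most one of $n$ weighted data items in each slot, and items may be repeated. Let $f(X)$ be the total weight of the distinct items carried by a packet set $X$. The goal is a feasible schedule maximizing $f(R(A))$. The original $\delta$ALWDR is the case $\tau=1$, $\kappa=0$.

We solve the more general problem of **budgeted submodular data retrieval** (BSDR). Here $f$ is any monotone submodular function on packet sets with $f(\emptyset)=0$, given by a value oracle. For example, $f$ may be the rank of a set of linearly coded packets. The optimum value is denoted by $OPT$.

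### B. Related Works

For one antenna and no budget, Lu, Shi, Wu and Fu obtained ratio $\frac12$ by matching [2], and later ratio $1-\frac1e-\epsilon$ [3]. Guo, Shen and Zhu [1], whose paper is our starting point, gave a faster algorithm with the latter ratio and extended it to any $\delta$. They divide time into short segments separated by vacant slots, and round a linear program independently in each segment.

The number of switches has been studied alongside these results. Hurson et al. [4] and Shi et al. [5] proposed heuristics that reduce it. Gao et al. [6] treated complete retrieval with bounded latency and switching, in time exponential in the number of items. Energy minimization is also considered in [2]. We know of no published approximation guarantee for budgeted $\delta$ALWDR.

Monotone submodular maximization admits ratio $1-\frac1e$ under a knapsack constraint [7] or a matroid constraint [8]. The runs of an antenna must also be disjoint intervals. For that constraint alone, the best published ratio known to us is $\frac14$ [9], [10]. The recursive greedy algorithm for budgeted walks [11] has a logarithmic approximation factor and quasi-polynomial runtime.

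Our algorithm builds on the non-oblivious local search of Filmus and Ward [12], in the deterministic form due to Buchbinder and Feldman [13]. The function $\Phi$ below and the computation in Lemma 8 come from [13]. Sviridenko, Vondrák and Ward [14] combined a non-oblivious potential with a linear term. Chuzhoy, Ostrovsky and Rabani [15] divided time into few blocks of bounded complexity for unweighted interval selection, computing the blocks in advance. We also use a coloring theorem of Asinowski et al. [16].

### C. Our Technique and Main Results

**Theorem 1.** *For every fixed $\epsilon\in(0,1)$, BSDR, and hence budgeted $\delta$ALWDR, has a deterministic algorithm with ratio $1-\frac1e-\epsilon$ and runtime $N^{O(1/\epsilon^8)}$. Here $\delta$, $\tau$, the budget and the channel-independent costs $\kappa(a,t)$ are part of the input.*

**Theorem 2.** *The following hold for budgeted $\delta$ALWDR with $\delta=\tau=1$ and unit weights.*

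*(a) With unit costs, ratio $1-\frac1e+\epsilon$ is NP-hard to achieve for every $\epsilon>0$.*

*(b) If the cost of a switch is instead the distance between its two channels in a given tree metric, no polynomial-time algorithm has a constant ratio unless NP has quasi-polynomial Las Vegas algorithms.*

The segment method of [1], [3] does not survive a budget. Take one antenna with unit costs, and let channel $j$ repeat item $j$ in every slot. A feasible schedule retrieves at most $H+1$ items. Yet the average of the $m$ constant schedules never switches, and it collects a fraction $\frac1m$ of every item in each segment. Over $m$ segments, a relaxation that adds up these fractions has value $m$. Longer segments do not solve the problem, because the optimum may put all its switches into one of them. The retrieval sequences of that segment are then too numerous to list.

We therefore let a local search choose the segmentation. It keeps each row divided into pieces, and a move rewrites part of one piece using a bounded number of switches. Three devices make this work.

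1. **Cuts have a price.** The price keeps the total cost of all cuts within a small fraction of $H$. It does not spoil the ratio, because the analysis pays only for the far cheaper set of cuts needed to divide an optimal schedule.
2. **Overspending has a quadratic penalty.** The penalty acts as a Lagrange multiplier that adjusts itself. Its first-order effect in the analysis has a favorable sign.
3. **Cuts are allowed only at selected positions.** These positions destroy little of the optimum, and every long enough sequence of its switches has a cheap one nearby.

Section II prepares the instance, and Section III presents and analyzes the local search. Section IV proves Theorem 1 and derives consequences for download energy and complete retrieval. Section V proves Theorem 2, and Section VI concludes.

## II. Light Instances and Admissible Cuts

This section first makes every usable switch cheap relative to the budget. It then selects the positions at which rows may be cut. Throughout, let

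$$\ell=\lceil 9/\epsilon\rceil,\qquad r=4\ell^3,\qquad K=15\ell^4,\qquad h=120\ell^8 .$$

Write $f(Y\mid X)=f(X\cup Y)-f(X)$. For disjoint sets $X_1,\dots,X_s$, the **increment** of $X_i$ is $v_i=f(X_i\mid X_1\cup\dots\cup X_{i-1})\ge0$. The increments sum to $f(\bigcup_iX_i)$, and submodularity gives

$$f\Big(\bigcup_{i\in Q}X_i\Big)\ge\sum_{i\in Q}v_i\qquad\text{for every }Q\subseteq[s].\tag{1}$$

### A. Reduction to Light Instances

An instance is **light** if $H>0$ and every finite cost is at most $H/h$. We reach such instances by partial enumeration, as is customary for knapsack constraints.

**Lemma 3.** *By changing only the costs and the budget, one can list $N^{O(h)}$ light instances such that every schedule feasible for one of them is feasible for the original instance, and one of them has optimum $OPT$.*

*Proof.* Consider each set $\Gamma$ of at most $h$ positions with total cost $\kappa(\Gamma)\le H$. Let $u$ be the least cost in $\Gamma$ if $|\Gamma|=h$, and let $u=0$ otherwise. Define

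$$\kappa'(p)=\begin{cases}u&p\in\Gamma,\\ \kappa(p)&p\notin\Gamma,\ \kappa(p)\le u,\\ \infty&\text{otherwise,}\end{cases}\qquad H'=H-\kappa(\Gamma)+|\Gamma|u .$$

Every finite new cost is at most $u$, and $H'\ge hu$. If $\kappa'(A)\le H'$, then

$$\kappa(A)\le\kappa'(A)+\kappa(\Gamma)-|\Gamma|u\le H .$$

If $H'=0$, all finite new costs are zero, so we may reset $H'$ to $1$ without changing the feasible schedules. The new instance is therefore light.

Now let $\Gamma$ consist of the $h$ most expensive switches of an optimal schedule $O$, or of all its switches if there are fewer. Then $\kappa'(O)=\kappa(O)-\kappa(\Gamma)+|\Gamma|u\le H'$. ∎

In a light instance, a small excess over the budget is cheap to remove.

**Lemma 4.** *In a light instance, a schedule $A$ with $H<\kappa(A)<\infty$ can be turned in polynomial time into a feasible schedule $A'$ with*

$$f(R(A'))\ge\Big(1-\frac1h\Big)\frac{H}{\kappa(A)}\,f(R(A)).$$

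*Proof.* The window of a received packet lies within one run, so the runs partition $R(A)$. Compute their increments in any fixed order. Keep the first run of each row.

Every other run begins at a switch, whose cost we assign to it. Sort these runs by nonincreasing increment per unit cost, with those of cost zero first. Keep the longest prefix of total cost at most $H$. Its cost exceeds $H-H/h$, so it holds at least a fraction $(1-\frac1h)H/\kappa(A)$ of the total increment of the sorted runs.

Extend each kept run to the right, up to the next kept run or the end of its row. The new schedule switches only where kept runs begin, and it still receives their packets. The claim follows from (1). ∎

### B. Joints and Blocks

Cutting at regular intervals is unsuitable when costs vary, since every cut might be expensive. We use instead the following theorem on coloring points with respect to bottomless rectangles. Its short proof is reproduced in the appendix.

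**Lemma 5** (Asinowski et al. [16]). *Finitely many points on a line, each with a cost, can be divided in polynomial time into $\ell$ classes with the following property. For every $y$, if an interval contains at least $3\ell-2$ points of cost at most $y$, then these points include a member of every class.*

Divide each row into **frames** of $\tau+1$ consecutive positions, the last of which may be shorter. In each frame that has a position of finite cost, choose a cheapest one as its **representative**. Apply Lemma 5 to the representatives of each row. Let $Z_\sigma$ be the set of representatives of class $\sigma$ in all rows.

Once $\sigma$ is fixed, we use the following terms.

- The members of $Z_\sigma$ are **joints**. A packet is **broken** if its window contains both $(a,t-1)$ and $(a,t)$ for some joint $(a,t)$.
- A **block** is a stretch of one row that begins at slot $1$ or at a joint, and ends at slot $T$ or just before a joint.
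- A switch $(a,t)$ is **interior** to a block if the block contains both $(a,t-1)$ and $(a,t)$.
- In a partition of all positions into blocks, the **cuts** are the joints at which blocks begin.

For a block $B$, let $R_B(A)$ be the set of unbroken packets $(a,j,t)\in R(A)$ with $(a,t)\in B$. Their windows lie inside $B$, so $R_B(A)$ depends only on the restriction of $A$ to $B$. Over a partition into blocks, these sets partition the unbroken packets of $R(A)$.

**Lemma 6.** *Every light instance has an optimal schedule $O$ and a class $\sigma$ such that:*

*(a) the unbroken packets of $R(O)$ have value at least $(1-\frac2\ell)OPT$;*

*(b) there is a partition $\mathcal Q$ into blocks, each containing at most $K$ switches of $O$, whose cuts have total cost at most $H/r$.*

*Proof.* Choose an optimal schedule $O$ with the fewest switches. A run that begins at a switch and has at most $\tau$ slots receives nothing. Overwriting it with the preceding channel would remove a switch, create no new one, and lose no packet. Hence no such run exists, and each frame contains at most one switch of $O$.

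A window meets at most two frames, so each packet is broken for at most two of the $\ell$ classes. Apply (1) to the single packets of $R(O)$ and average over the classes. Some class $\sigma$ then satisfies (a).

For (b), divide the switches of each row, from left to right, into groups of $3\ell$ and a remainder of fewer than $3\ell$. Number the groups of each row $1,2,\dots$. Consider a group whose most expensive switch costs $y$. Its switches lie in $3\ell$ different frames, whose representatives cost at most $y$. By Lemma 5, the range of frames from its first switch to its last contains a joint of cost at most $y$. Assign this joint to the group.

Different groups have disjoint ranges of frames. The assigned joints cost at most $\kappa(O)\le H$ in total. Thus, for some residue modulo $r$, the joints of the groups whose numbers have that residue cost at most $H/r$. Cut at these joints. Counting a remainder as a group, each resulting block contains switches from at most $r+1$ groups. Finally, $3\ell(r+1)\le K$. ∎

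## III. A Local Search with Priced Cuts

This section computes a schedule of high value that exceeds the budget only slightly. Fix a light instance, a class $\sigma$, and a number $V>0$ that serves as a guess for $OPT$. The truncated function $g(X)=\min\{V,f(X)\}$ is again monotone and submodular.

### A. States and Their Potential

A **state** $S$ consists of a schedule $A$ of finite cost, a partition $\mathcal P$ of all positions into blocks called **pieces**, and a color in $[\ell]$ for each piece. Every piece must have at most $K$ interior switches.

Let $b(S)$ be the total cost of the cuts of $\mathcal P$, and let $c(S)$ be the total cost of the switches interior to pieces. Then

$$\kappa(A)\le b(S)+c(S).\tag{2}$$

For $J\subseteq[\ell]$, let $X_J$ be the union of the sets $R_P(A)$ over the pieces $P$ whose color is in $J$. Let $F_k$ be the average of $g(X_J)$ over all $J$ of size $k$. In particular, $F_0=0$ and $F_\ell\le f(R(A))$. With $q=1+\frac1\ell$ and $x_+=\max\{x,0\}$, define

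$$\Phi(S)=\sum_{k=1}^{\ell}\frac{q^{k-1}}{k}F_k,\qquad
\Pi(S)=2\ell V\left[\frac{\ell\, b(S)}{H}+\left(\frac{\ell\,(c(S)-H)_+}{H}\right)^{2}\right].$$

The algorithm increases the potential $\Psi=\Phi-\Pi$. Since $\sum_{k=1}^\ell q^{k-1}=\ell(q^\ell-1)<2\ell$, every state satisfies

$$0\le\Phi(S)\le2\ell V.\tag{3}$$

### B. The Algorithm

A **move** is specified by a block $I$ contained in a single piece $P$, a color $i$, and an assignment of channels to $I$ with at most $K$ interior switches, all of finite cost. The move overwrites $A$ on $I$ with this assignment and makes $I$ a piece of color $i$. The nonempty parts of $P$ on either side of $I$ become separate pieces and keep the color of $P$. The result is again a state.

> **Algorithm 1.** Local search with priced cuts.
>
> **Input:** A light instance, a class $\sigma$ and a number $V>0$.
>
> **Output:** A schedule.
>
> 1. Start from the state in which each row is one piece of color $1$, tuned to channel $1$.
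> 2. **While** some move increases $\Psi$ by more than $V/(\ell\delta T)$ **do** make that move.
> 3. Return the schedule of the final state.

**Lemma 7.** *Algorithm 1 runs in time $N^{O(K)}$. Its final state satisfies $b(S)\le H/\ell$ and $c(S)\le(1+\frac1\ell)H$, so its output costs at most $(1+\frac2\ell)H$.*

*Proof.* Initially $\Pi=0$, so $\Psi\ge0$ at all times. By (3), $\Pi\le2\ell V$ at all times. Each of the two terms in the bracket defining $\Pi$ is therefore at most $1$. This gives the bounds on $b$ and $c$, and (2) bounds the cost.

Since $\Psi\le2\ell V$, there are at most $2\ell^2\delta T$ iterations. A move is determined by a block, a color, at most $K$ switch positions and at most $K+1$ channels. There are thus $N^{O(K)}$ moves, and each is evaluated with $2^\ell$ oracle calls. ∎

### C. The Ratio

Assume now that $OPT\le V\le2\,OPT$, and let $O$, $\sigma$ and $\mathcal Q$ be as in Lemma 6. Let $W$ be the value under $g$ of the unbroken packets of $R(O)$. Truncation does not affect this value, so $W\ge(1-\frac2\ell)OPT$.

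Let $S$ be the final state, with schedule $A$ and partition $\mathcal P$. Let $\mathcal I$ be the partition whose cuts are those of $\mathcal P$ together with those of $\mathcal Q$. Each $I\in\mathcal I$ lies in one piece and contains at most $K$ switches of $O$. Copying $O$ onto $I$ with color $i$ is therefore a move. Denote by $S^{I,i}$ the state obtained by applying this single move to $S$.

The next two lemmas bound the total effect of these moves on $\Phi$ and on $\Pi$.

**Lemma 8.**

$$\frac1\ell\sum_{i=1}^{\ell}\sum_{I\in\mathcal I}\big[\Phi(S^{I,i})-\Phi(S)\big]\ \ge\ (q^\ell-1)W-q^\ell F_\ell .$$

*Proof.* Write $A_I=R_I(A)$ and $O_I=R_I(O)$, and fix $J\subseteq[\ell]$. The move replaces $X_J$ by $(X_J\setminus A_I)\cup O_I$ if $i\in J$, and by $X_J\setminus A_I$ otherwise. We have $g(O_I\mid X_J\setminus A_I)\ge g(O_I\mid X_J)$, so the change in $g(X_J)$ is at least

$$\mathbf 1[i\in J]\;g(O_I\mid X_J)-\big[g(X_J)-g(X_J\setminus A_I)\big].\tag{4}$$

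The sets $O_I$ partition the unbroken packets of $R(O)$. Submodularity and monotonicity give

$$\sum_{I\in\mathcal I} g(O_I\mid X_J)\ge W-g(X_J).$$

The bracket in (4) vanishes unless the piece containing $I$ has its color in $J$. For a color $u\in J$, the sets $A_I$ in pieces of color $u$ partition $X_{\{u\}}$. By submodularity, their brackets sum to at most $g(X_J)-g(X_{J\setminus\{u\}})$.

Now sum (4) over $I$, and average over $i$ and over all $J$ of size $k$. The result is at least

$$\frac k\ell(W-F_k)-k(F_k-F_{k-1})=k\Big(\frac W\ell-qF_k+F_{k-1}\Big).$$

Multiply by $q^{k-1}/k$ and sum over $k$. The terms in $W$ add up to $(q^\ell-1)W$. The others telescope to $F_0-q^\ell F_\ell$, and $F_0=0$. ∎

**Lemma 9.** *For every color $i$,*

$$\sum_{I\in\mathcal I}\big[\Pi(S^{I,i})-\Pi(S)\big]\le\frac{2V}{\ell}.$$

*Proof.* The move on $I$ can create a cut only at the first position of $I$ and at the position following $I$. A new cut is not a cut of $\mathcal P$, so it is a cut of $\mathcal Q$. Each cut of $\mathcal Q$ borders two blocks of $\mathcal I$. Hence

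$$\sum_{I}\big[b(S^{I,i})-b(S)\big]\le\frac{2H}{r}.\tag{5}$$

Next, write $c=c(S)$ and $\Delta_I=c(S^{I,i})-c$. Let $o_I$ be the total cost of the switches of $O$ interior to $I$. Let $x_I$ be the total cost of the switches $(a,t)$ of $A$ that are interior to the piece containing $I$ and have $(a,t-1)\in I$ or $(a,t)\in I$. Then $\Delta_I=o_I-x_I$.

Each switch counted in $c$ contributes to one or two of the numbers $x_I$. Using also that the instance is light, we have

$$\sum_Io_I\le H,\qquad c\le\sum_Ix_I\le2c,\qquad 0\le o_I,x_I\le\frac{KH}{h}.$$

Since $c\le\frac32H$ by Lemma 7, it follows that

$$\sum_I\Delta_I\le H-c,\qquad \sum_I\Delta_I^2\le\frac{KH}{h}(H+2c)\le\frac{4KH^2}{h}.$$

The function $\varphi(x)=((x-H)_+)^2$ satisfies

$$\varphi(c+\Delta)-\varphi(c)\le2(c-H)_+\Delta+\Delta^2$$

for every real $\Delta$. Indeed, $\varphi(c+\Delta)\le(c-H+\Delta)^2$ if $c\ge H$, and $\varphi(c+\Delta)\le\Delta^2$ if $c<H$. Therefore

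$$\sum_I\big[\varphi(c+\Delta_I)-\varphi(c)\big]\le2(c-H)_+(H-c)+\frac{4KH^2}{h}\le\frac{4KH^2}{h}.\tag{6}$$

By (5) and (6), the sum in the statement is at most

$$2\ell V\Big[\frac{2\ell}{r}+\frac{4K\ell^2}{h}\Big]=2\ell V\Big[\frac1{2\ell^2}+\frac1{2\ell^2}\Big]=\frac{2V}{\ell}.\qquad∎$$

**Lemma 10.** *If $\sigma$ is the class of Lemma 6 and $OPT\le V\le2\,OPT$, the output $A$ of Algorithm 1 satisfies $f(R(A))\ge(1-\frac1e-\frac6\ell)OPT$.*

*Proof.* At termination, $\Psi(S^{I,i})-\Psi(S)\le V/(\ell\delta T)$ for all $I$ and $i$. Sum over the at most $\delta T$ blocks of $\mathcal I$ and average over $i$. Lemmas 8 and 9 give

$$(q^\ell-1)W-q^\ell F_\ell\le\frac{3V}{\ell}\le\frac{6\,OPT}{\ell}.$$

We have $q^\ell\ge2$. Also $q^{\ell+1}\ge e$, so $q^{-\ell}\le\frac1e+\frac1\ell$. Hence

$$f(R(A))\ge F_\ell\ge\Big(1-\frac1e-\frac1\ell\Big)\Big(1-\frac2\ell\Big)OPT-\frac{3\,OPT}{\ell}\ge\Big(1-\frac1e-\frac6\ell\Big)OPT.\qquad∎$$

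## IV. A Factor-$(1-\frac1e-\epsilon)$ Approximation Algorithm for BSDR

This section removes the guesses and the excess cost. It then applies the resulting algorithm to two other forms of the retrieval problem.

### A. The Complete Algorithm

> **Algorithm 2.** An approximation algorithm for BSDR.
>
> **Input:** An instance of BSDR and a fixed $\epsilon\in(0,1)$.
>
> **Output:** A feasible schedule.
>
> 1. Let $w$ be the largest value of a single packet. If $w=0$, return a constant schedule.
> 2. **For** each light instance of Lemma 3, each $\sigma\in[\ell]$, and each $V=2^iw$ with $0\le i\le\lceil\log_2N\rceil$ **do**
>    - (a) run Algorithm 1;
>    - (b) if its output exceeds the budget of the light instance, apply Lemma 4.
> 3. Return the most valuable of the resulting feasible schedules.

*Proof of Theorem 1.* By Lemmas 3 and 4, every candidate in Step 3 is feasible for the original instance. By Lemmas 3 and 7, the runtime is $N^{O(h+K)}=N^{O(1/\epsilon^8)}$.

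Any single packet is received by some constant schedule, so $w\le OPT\le Nw$. This settles the case $w=0$. Otherwise, some iteration uses a light instance with optimum $OPT$, the class of Lemma 6, and a value $V\in[OPT,2\,OPT]$. Lemma 10 applies to this iteration.

By Lemmas 4 and 7, Step 2(b) retains at least a fraction $(1-\frac1h)/(1+\frac2\ell)\ge1-\frac3\ell$ of the value. Since $\ell\ge10$, the bound of Lemma 10 is positive, and the output has value at least

$$\Big(1-\frac3\ell\Big)\Big(1-\frac1e-\frac6\ell\Big)OPT\ge\Big(1-\frac1e-\frac9\ell\Big)OPT\ge\Big(1-\frac1e-\epsilon\Big)OPT.\qquad∎$$

### B. Extension to Download Energy and Complete Retrieval

Downloading also consumes energy, and a client may doze through packets that it does not want.

**Corollary 11.** *In budgeted $\delta$ALWDR, suppose that the client chooses which of the received items to download, and that each download takes the same amount $\lambda\ge0$ from the budget $H$. For fixed $\epsilon>0$, ratio $1-\frac1e-\epsilon$ is still achievable in deterministic polynomial time.*

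*Proof.* Let $f_k(X)$ be the largest total weight of at most $k$ distinct items carried by $X$. The sets of at most $k$ packets carrying distinct items form a matroid, and $f_k$ is its weighted rank function. Hence $f_k$ is monotone and submodular. For each $k\le n$ with $\lambda k\le H$, apply Theorem 1 to $f_k$ with budget $H-\lambda k$, and return the best result. One of these values of $k$ is the number of downloads in an optimal solution. ∎

The next corollary concerns the task of [6], which is to retrieve every item within bounds on both latency and switching.

**Corollary 12.** *Suppose that some feasible schedule for budgeted $\delta$ALWDR retrieves all $n$ items. For fixed $\epsilon>0$, one can compute in polynomial time $\rho=\lfloor(1+\epsilon)\ln n\rfloor+1$ feasible schedules that together retrieve all items. Thus $\rho$ copies of the antennae meet the original deadline with budget $\rho H$.*

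*Proof.* Choose $\epsilon'>0$ with $\frac1e+\epsilon'\le e^{-1/(1+\epsilon)}$. Repeatedly apply Theorem 1 with parameter $\epsilon'$, giving weight $1$ to the missing items and weight $0$ to the others. In each round, the optimum retrieves all missing items. After $\rho$ rounds, at most $ne^{-\rho/(1+\epsilon)}<1$ items remain. ∎

## V. Hardness of Budgeted $\delta$ALWDR

This section shows that the constant $1-\frac1e$ cannot be raised, and that Theorem 1 does not extend to arbitrary channel-dependent costs. Both proofs are direct reductions from known hardness results.

*Proof of Theorem 2(a).* In maximum coverage, one selects $k$ of the sets $C_1,\dots,C_m$ so as to maximize the size of their union. Feige [17] proved that ratio $1-\frac1e+\epsilon$ is NP-hard to achieve.

Take the elements as items. Divide time into $m$ phases, where phase $j$ has $|C_j|+1$ slots. Channel $j$ broadcasts the elements of $C_j$ in the last $|C_j|$ slots of phase $j$, and is vacant otherwise. Set $H=k-1$.

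A feasible schedule uses at most $k$ channels, so its items lie in the union of $k$ sets. Conversely, any $k$ sets can be retrieved completely: start on the channel of the first, and switch to each later one at the beginning of its phase. The reduction therefore preserves approximation ratios. ∎

The leading constant in Corollary 12 is also optimal. Apply the same construction to a set cover instance with optimum $k$, trying all values of $k$. Any $\rho$ feasible schedules that retrieve all items yield a cover by at most $\rho k$ sets. Approximating set cover on $n$ elements within $(1-\epsilon)\ln n$ is NP-hard [18].

*Proof of Theorem 2(b).* We follow the argument used for submodular orienteering in [11]. In the group Steiner problem on trees, we are given a rooted edge-weighted tree and $n$ groups of vertices. We seek a lightest subtree that contains the root and meets every group. Halperin and Krauthgamer [19] excluded factor $\log^{2-\eta}n$ for every fixed $\eta>0$, unless NP has quasi-polynomial Las Vegas algorithms.

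Guess a number $B$ between the optimum weight and twice that weight. Delete all vertices farther than $B$ from the root. Take the remaining $m$ vertices as channels, the groups as items, and tree distances as switching costs. There are $m$ phases of $n+1$ slots. In every phase, channel $j$ is vacant in the first slot and then broadcasts the groups containing $j$. Set $H=2B$.

Visiting the vertices of an optimal subtree in depth-first order, one per phase, retrieves all items within the budget. Conversely, the channels used by any feasible schedule can be joined to the root by a subtree of weight at most $3B$.

An algorithm of constant ratio, applied repeatedly to the missing items, would retrieve all of them in $O(\log n)$ rounds. The union of the corresponding subtrees would have weight $O(B\log n)$, contradicting [19]. ∎

## VI. Conclusion

When switching costs do not depend on the channels, multi-antennae data retrieval under an energy budget has approximation threshold exactly $1-\frac1e$, unless P = NP. A deterministic algorithm approaches this threshold for every monotone submodular utility.

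The exponent of its runtime is too large for practical use. Whether the runtime can be reduced to a function of $\epsilon$ times a fixed polynomial, as in [1] for the problem without a budget, remains open. So does the case in which each antenna has its own budget.

## Appendix

### Proof of Lemma 5

The argument is that of [16]. Insert the points in order of nondecreasing cost, each initially without a class. Assigned classes are never changed. We maintain two invariants on the inserted points, ordered along the line:

1. Any $3\ell-2$ consecutive points include every class.
2. Between two points of the same class there are at least $\ell-1$ points.

An insertion preserves the second invariant. If it violates the first for a class $\sigma$, the maximal stretch without class $\sigma$ around the new point has exactly $3\ell-2$ points.

Consider the middle $\ell$ points of this stretch. By the second invariant, each of the other $\ell-1$ classes occurs among them at most once. One of these points therefore has no class, and we assign it to $\sigma$. It has at least $\ell-1$ points of the stretch on each side. This restores the first invariant for $\sigma$ and preserves the second. We do the same for every violated class.

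After the last insertion, give the remaining points arbitrary classes. For any $y$, the first invariant at the moment when exactly the points of cost at most $y$ have been inserted gives the required property. ∎
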